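\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\stack}[3]{\begin{array}{|c|}\hline #1\\\hline #2\\\hline #3\\\hline\end{array}}

\title{Mahjong Solitaire with peeking on stacks $aab$ and $abb$:\\
a short NP-completeness proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
De Bondt showed that Mahjong Solitaire with peeking is NP-complete on boards
that consist of isolated stacks of the forms $aab$ and $abb$, with four tiles
in every group. We give a simpler proof of this theorem. A single replacement,
of two stacks by six, forces the top tile of a given stack $abb$ to be removed
before the bottom tile of a given stack $aab$. Once such conditions can be
imposed, a formula of 3-SAT is encoded by one rule.
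\end{abstract}

\noindent
A \emph{board} of Mahjong Solitaire is an arrangement of tiles, which come in
\emph{groups} of exactly four. We allow any number of groups. Our boards
consist of \emph{isolated stacks}, so tiles never touch sideways, and the rules
reduce to the following.
\begin{itemize}
\item A tile is \emph{playable} when it is the topmost remaining tile of its
stack.
\item A \emph{move} removes two playable tiles that belong to the same group.
\end{itemize}
A \emph{solution} is a sequence of moves that empties the board.
\emph{Peeking} means that the player knows all tiles from the start. We write
stacks from top to bottom: $aab$ has two tiles of a group $a$ on one tile of
another group $b$.

\section{Motivation}

De Bondt \cite{debondt} proved that the game with peeking is NP-complete even
when all stacks have the form $aab$ or $abb$. This restricted version is a
convenient starting point for other reductions. He applied it to Mahjong
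Solitaire on one level \cite{debondt} and to Shisen-Sho with five rows
\cite{shisen}.

His is the only proof of the restricted version that we know of. It builds the
board from an initial configuration of eight stacks, a step that inserts
fourteen stacks for a variable, and further steps for clauses and literals.
Two chains of auxiliary groups connect all variables and clauses to a key
group, whose first move divides the game into two phases. Correctness depends
on inductions along these chains, which describe what can be released in each
phase.

The proof below has no key group, and it does not follow the play through a
large board. The reduction is checked on a board where every tile that matters
can be uncovered at once, subject to some conditions on the order of removal.
The conditions are then built into the board one by one. Each time, the same
lemma about six stacks is all that is needed.

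Several ingredients come from \cite{debondt}. There too, a variable has three
tiles at the top of a stack and one at the bottom, and a clause has the
reverse. The first four of our six stacks have the pattern with which de Bondt
inserts a literal, and our groups $x$ and $y$ act like his groups of the same
names. What we add is the exact statement of lemma \ref{replace}, valid on
every board of stacks $aab$ and $abb$, and the reduction that it makes
possible. Encoding satisfiability by choices that must avoid a cycle of
precedences is an old idea; see Papadimitriou's polygraphs \cite{papa}.

\section{Complexity results}

The game in which covered tiles are hidden was studied by Condon, Feigenbaum,
Lund and Shor \cite{condon}. For the game with peeking, the basic result is the
following.

\begin{theorem}[D. Eppstein, {\cite[Shanghai]{eppstein}}] \label{general}
With peeking, and with no restriction on the stacks, it is NP-complete to
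decide whether a board has a solution.
\end{theorem}

\noindent
Hoogeboom, Kosters, van Rijn and Vis \cite{hkrv} obtain NP-completeness from
constraint logic as well. Their boards contain rows of adjacent tiles, so their
proof does not give the next theorem. We prove it using only the
NP-completeness of 3-SAT \cite{karp}.

\begin{theorem}[M. de Bondt, {\cite[Theorem 3]{debondt}}] \label{main}
With peeking, it is NP-complete to decide whether a board has a solution, even
for boards in which every group has four tiles and every stack is isolated and
has one of the forms
$$
\stack{a}{a}{b} \qquad \mbox{and} \qquad \stack{a}{b}{b}
$$
\end{theorem}

\noindent
From here on, all boards are of this kind.

\begin{definition}
A \emph{head} is the top tile of a stack $abb$, and a \emph{foot} is the bottom
tile of a stack $aab$. A \emph{condition} consists of a head $u$ and a foot
$f$. A solution \emph{obeys} it if $u$ is removed in a strictly earlier move
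than $f$.
\end{definition}

\begin{proof}[Proof of theorem \ref{main}]
A solution has half as many moves as there are tiles and is easy to check, so
the problem is in NP. For hardness, take a formula with $n$ variables and $m$
clauses of three literals each, not necessarily distinct. By repeating a clause
if needed, we may assume that $n+m$ is even.
\begin{itemize}

\item \emph{Step 1: a board with conditions.} \\
Take one group for each variable and one for each clause. We put \emph{marks}
on their tiles, and designate the tiles as heads or feet, as in the table. The
marks have no effect on which tiles match.
$$
\begin{array}{l|c|c}
\mbox{group} & \mbox{heads} & \mbox{feet} \\ \hline
\mbox{variable } V & V,\ \neg V,\ \neg V & * \\
\mbox{clause } L_1 \vee L_2 \vee L_3 & * & L_1,\ L_2,\ L_3
\end{array}
$$
The numbers $3n+m$ of heads and $n+3m$ of feet are even. Take the heads two at
a time, say $u,u'$, and form the stacks $upp$ and $u'pp$ with a new group $p$.
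Take the feet two at a time, say $f,f'$, and form the stacks $qqf$ and $qqf'$
with a new group $q$. The conditions are given by one rule:
\begin{center}
\emph{every head must be removed before every foot with the same mark.}
\end{center}

\item \emph{Step 2: a solution that obeys the rule satisfies the formula.} \\
The $*$-tile of a variable $V$ is removed together with a tile marked $V$ or
$\neg V$. Give $V$ the value that makes this literal false.

The $*$-tile of a clause is removed together with a tile marked with one of its
literals, say $L$. That move takes a head $*$ and a foot $L$. If $L$ were
false, then some move in the group of its variable would take a head $L$ and a
foot $*$. By the rule, each of these two moves would come before the other. So
$L$ is true, and every clause is satisfied.

\item \emph{Step 3: a satisfying assignment gives a solution that obeys the
rule.} \\
In each variable group, pair the $*$-tile with a tile marked with a false
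literal. In each clause group, pair the $*$-tile with a tile marked with a true
literal. First remove all $q$-groups, after which all marked tiles are
playable. Then remove, in four rounds,
\begin{enumerate}
\item the pairs without $*$ of all variables,
\item the pairs with $*$ of all clauses,
\item the pairs with $*$ of all variables,
\item the pairs without $*$ of all clauses.
\end{enumerate}
Finish with the $p$-groups.

Heads marked $*$ go in round 2, and feet marked $*$ in round 3. Heads marked
with a true literal go in round 1, before all feet. Feet marked with a false
literal go in round 4, after all heads. So the rule is obeyed for every mark.

\item \emph{Step 4: building the conditions into the board.} \\
Choose a condition, apply the replacement of lemma \ref{replace} below to its
head and foot, and drop the condition. All heads remain heads and all feet
remain feet, so the other conditions still make sense. By the lemma, the new
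board has a solution that obeys the remaining conditions if and only if the old
board has a solution that obeys all of them. Repeat until no condition is left.

\end{itemize}
There are at most $nm+6m$ conditions, and each costs four extra stacks. So we
obtain in polynomial time a board of the required kind, which has a solution if
and only if the formula is satisfiable.
\end{proof}

\noindent
It remains to describe the replacement.

\begin{lemma} \label{replace}
Let $u$ be a head and $f$ a foot of a board $B$. Form a board $B'$ by replacing
their two stacks as follows, where $x$, $y$ and $z$ are new groups.
$$
\stack{u}{p}{p} \quad \stack{q}{q}{f}
\qquad \longrightarrow \qquad
\stack{u}{y}{y} \quad \stack{y}{p}{p} \quad \stack{y}{z}{z} \quad
\stack{z}{z}{x} \quad \stack{q}{q}{x} \quad \stack{x}{x}{f}
$$
Then the solutions of $B$ that remove $u$ strictly before $f$ are exactly the
sequences obtained from solutions of $B'$ by deleting the six moves of the new
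groups.
\end{lemma}

\begin{proof}
Each new group has four tiles, and each new stack has an allowed form.

Take a solution of $B$ that removes $u$ strictly before $f$. Directly after the
move of $u$, insert four moves: match the tiles of $uyy$ that are left with the
tops of $ypp$ and $yzz$, and then match the $z$-tiles of $yzz$ with those of
$zzx$. This uncovers the two $p$-tiles in time. When $f$ is due, the two
$q$-tiles and the $z$-tiles are gone. So directly before the move of $f$, we
can insert two moves that match the bottoms of $zzx$ and $qqx$ with the
$x$-tiles of $xxf$. This uncovers $f$. No other tile of $B$ lies under a new
tile, so we have a solution of $B'$.

Conversely, take a solution of $B'$. A group is removed in two moves, and no
move takes two tiles from one stack. Hence, if a stack holds two tiles of a
group, each move of that group takes one of them. It follows that
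\begin{itemize}
\item both $y$-moves come after the removal of $u$, because of $uyy$;
\item both $x$-moves come before the removal of $f$, because of $xxf$;
\item each $z$-move comes after a $y$-move and before an $x$-move, because of
$yzz$ and $zzx$.
\end{itemize}
So $u$ is removed strictly before $f$. Moreover, the two $p$-tiles lie under a
$y$-tile and thus go after $u$, while the two $q$-tiles lie on an $x$-tile and
thus go before $f$. The stacks $upp$ and $qqf$ of $B$ are therefore respected,
and deleting the six new moves leaves a solution of $B$.
\end{proof}

\noindent
The reduction can be made linear in size. Step 2 compares the $*$-tile of a
clause only with the $*$-tiles of its own variables, so the other conditions on
$*$-tiles may be omitted. At most $9m$ conditions remain, and the final board
has at most $4n+40m$ stacks. The construction in \cite{debondt} needs only
$12n+12m+8$ stacks, so our gain lies in the proof and not in the size of the
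board.

\end{document}
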